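# EXACT CONVERSION OF SIGNAL-DEPENDENT NOISE BY ADAPTIVE EXPOSURE, WITH APPLICATION TO NONLINEAR BLIND COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether signal-dependent noise can be turned into *exactly* Gaussian noise, and at what cost. For Poisson counts with a fixed exposure it cannot. We show that it can once the number of exposures may depend on the data, and we find the optimal cost. Let $P_u$ and $Q_u$ be noise models that are analytic in an unknown $u$ from a compact box and satisfy an exponential moment condition. Let $P$ be identifiable, with nonsingular Fisher information. As $\nu\to\infty$, one can produce $\nu$ exact samples of $Q_u$ from $(R(u)+o(1))\nu$ samples of $P_u$ on average. At every interior $u$ the rate is $R(u)=\sup_{v\ne u}D(Q_u\|Q_v)/D(P_u\|P_v)$, and no method does better. With adaptive exposure, nonlinear blind compressed sensing under any such noise therefore reduces to the linear Gaussian problem with zero error, for any number of signals. For Poisson noise, an exact square-root transform costs a factor between 1 and 2 in exposure. The only transformation that asymptotically loses no information is the cube root, up to affine changes. We count exposures and do not bound running time.

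*Index Terms*— Blind Compressed Sensing, Anscombe Transform, Exact Simulation, Performance Bounds.

## I. INTRODUCTION

In blind compressed sensing (BCS), signals $\boldsymbol{x_i}=\boldsymbol{A\theta_i}$, $1\le i\le T$, are recovered from $m$ measurements each, with neither the dictionary $\boldsymbol A$ nor the sparse codes known [1], [2]. Most of the theory concerns linear measurements with signal-independent noise. Das and Rajwade [3] considered nonlinear measurements and signal-dependent noise. Their method applies the Anscombe transform [4] to Poisson counts and treats the result as Gaussian with constant variance. They list the logarithm and the reciprocal as the corresponding transformations for other noise, and leave these for future work. The Gaussian approximation is especially delicate in BCS. The number of signals grows while the flux per measurement stays fixed, so even a tiny discrepancy in each measurement is eventually detectable. To transfer every Gaussian guarantee for every $T$, the conversion has to be exact.

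Existing conversions are mostly approximate. Poisson processes with smooth intensities are close in total variation to Gaussian white noise [5], [6]. Lou, Bresler and Pananjady [7], [8] use signed kernels to convert single observations between noise models. Apart from some special exact cases, their output has an error that decreases as the noise is inflated. Exact conversion has been studied mainly for coins, under the name *Bernoulli factory* [9]–[11]. There the cost is known up to a constant for linear functions [12], and Fisher information gives a general lower bound [13]. For two hypotheses and fixed sample sizes, exact conversion of large samples is governed by Rényi divergences [14].

We allow each measurement to be repeated until a stopping rule is met, as in adaptive photon-counting acquisition [15]. *For analytic noise models on a compact parameter set, we determine the optimal rate of exact conversion.* The lower bound is Wald's classical argument [16]. The contribution is a procedure that attains it simultaneously for a continuum of unknown signal values. We know of no earlier result of this kind, even for coins.

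## II. THEORY

We begin with the model. Let $U\subset\mathbb R^d$ be a compact box with nonempty interior. In BCS, $d=1$ and $u\in U$ is one entry of $\boldsymbol{\Phi_iA\theta_i}$. Further coordinates can hold unknown sensor parameters.

A *noise model* is a family $\{P_u\}_{u\in U}$ on a standard Borel space, with densities $p_u=e^{\ell_u}$ with respect to a common σ-finite measure. We call it *regular* if each function $u\mapsto\ell_u(y)$ extends holomorphically to a fixed complex neighbourhood $\Omega$ of $U$, and if, for some function $H$ and some $c_0>0$,

$$\sup_{w\in\Omega}|\ell_w(y)|\le H(y),\qquad \sup_{u\in U}\mathbb E_ue^{c_0H}<\infty .$$

The following models are regular, on taking one of the $P_u$ as the dominating measure:

- Exponential families whose natural parameter is analytic in $u$ and stays in the interior of its domain. Examples are Poisson counts with positive mean, Beer's law, gamma speckle, and Gaussian noise with signal-dependent variance.
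- Quantized or saturating sensors with finitely many outputs whose probabilities are positive and analytic.

Throughout, the source $P$ and the target $Q$ are regular. We write $D_P(u\|v)$ for the Kullback–Leibler divergence $D(P_u\|P_v)$ and $\mathcal I_P(u)$ for the Fisher information, and likewise for $Q$. We assume that $P_u\ne P_v$ for $u\ne v$ and that $\mathcal I_P(u)$ is nonsingular on $U$. The target need not have these two properties.

A *converter* reads independent exposures $Y_1,Y_2,\ldots\sim P_u$ without knowing $u$. It may use independent randomness and sample from any known distribution. It stops at an almost surely finite time $\tau$ and outputs $Z=(Z_1,\ldots,Z_\nu)$. It is *exact* if $Z\sim Q_u^{\otimes\nu}$ for every $u\in U$. From now on, $q_u(z)$ denotes the density of $Q_u^{\otimes\nu}$.

### II-A. Exchange Rate and Algorithm

Define

$$R(u)\triangleq\max\left\{\sup_{v\in U\setminus\{u\}}\frac{D_Q(u\|v)}{D_P(u\|v)},\ \ \max_{|e|=1}\frac{e^T\mathcal I_Q(u)e}{e^T\mathcal I_P(u)e}\right\}.\tag{1}$$

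Letting $v\to u$ shows that the second term is redundant when $u$ is interior or $d=1$.

The algorithm has a cheap main stage, whose output density lies below $q_u$ for every $u$. A costly but rarely used repair stage supplies the missing part.

Fix $\varepsilon>0$ and a pilot estimate $u_0\in U$. Put

$$\bar N=(R(u_0)+\varepsilon)\nu,\qquad \lambda=\nu^{1/100},\qquad \eta=e^{-\lambda},\qquad J=\lfloor\lambda^{11}\rfloor .$$

The main stage reads $Y=(Y_1,\ldots,Y_N)$ with $N\sim\text{Poiss}(\bar N)$. Let $X(y)=\mathcal I_P(u_0)^{-1/2}\nabla\ell_{u_0}(y)$ be the normalized score of the source, and let $X_i=X(Y_i)$. The map $h(w)=\sqrt{\bar N}\int Xp_w$ is a holomorphic coordinate near $u_0$, with inverse $w(h)$. Define

$$F_z(h)=\frac{q_{w(h)}(z)}{q_{u_0}(z)},\qquad G_Y(\zeta)=\prod_{i=1}^N\Big(1+\frac{\zeta\cdot X_i}{\sqrt{\bar N}}\Big).$$

All dot products are bilinear. Let $\tilde F_z$ be the Taylor polynomial of $F_z$ at $0$ of total degree $J$. For polynomials with coefficients $f_\gamma$ and $g_\gamma$, let $\langle f,g\rangle=\sum_\gamma\gamma!\,f_\gamma g_\gamma$, and set

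$$K(Y,z)\triangleq\langle\tilde F_z,G_Y\rangle .$$

We have $\mathbb E_uG_Y(\zeta)=e^{\zeta\cdot h(u)}$ and $\int F_z(h)q_{u_0}(z)\,dz=1$. Comparing coefficients gives

$$\mathbb E_uK(Y,z)=\tilde F_z(h(u)),\qquad \int K(Y,z)\,q_{u_0}(z)\,dz=1.\tag{2}$$

Thus $Kq_{u_0}$ is a signed kernel, in the spirit of [7], [8].

### II-B. Termination Condition for the Algorithm

Define the centred log-likelihoods

$$\Delta_Y(w)=\sum_{i=1}^N\log\frac{p_w(Y_i)}{p_{u_0}(Y_i)}+\bar ND_P(u_0\|w),\qquad \Delta_z(w)=\log\frac{q_w(z)}{q_{u_0}(z)}+\nu D_Q(u_0\|w).$$

Both extend holomorphically to $\Omega$. Let $\|\Delta\|$ be the supremum of $|\Delta|$ over a fixed neighbourhood of $U$ whose closure is compact in $\Omega$. Put $\mathcal Z=\{z:\|\Delta_z\|\le\lambda^2\sqrt\nu\}$, and let $\mathcal Y_t$ be the set of $Y$ such that

$$\|\Delta_Y\|\le t\sqrt\nu,\qquad \max_i|X_i|\le\lambda^8,\qquad \Big\|\bar N^{-1}\sum_iX_iX_i^T-\mathrm{Id}\Big\|\le\nu^{-1/4}.\tag{3}$$

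The main stage may terminate only under

$$\text{Condition }\mathcal C:\quad Y\in\mathcal Y_\lambda .$$

The condition ensures that the data rule out every distant parameter value more strongly than any output in $\mathcal Z$ does. When it holds, the stage draws its output from the sub-probability density

$$(1-\eta)\,K(Y,z)\,q_{u_0}(z)\,\mathbb 1_{\mathcal Z}(z).\tag{4}$$

The density produced by this stage, and the part still missing, are

$$\mu_u(z)=(1-\eta)\,q_{u_0}(z)\mathbb 1_{\mathcal Z}(z)\,\mathbb E_u[K(Y,z)\mathbb 1_{\mathcal Y_\lambda}],\qquad r_u(z)=q_u(z)-\mu_u(z).\tag{5}$$

**Algorithm 1** Exact Noise Conversion

1. Read $\lceil\varepsilon\nu\rceil$ exposures. Let $u_0$ be the maximum likelihood estimate, rounded to a grid of mesh $1/\nu$ in $U$.
2. Read $N\sim\text{Poiss}(\bar N)$ fresh exposures $Y$.
3. If $\mathcal C$ holds, then with probability equal to the total mass of (4), output a sample proportional to (4) and stop.
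4. If no output has been produced, use fresh exposures and Lemma 3 to output a sample from $r_u/\int r_u$.

### II-C. Performance Bounds for Exact Conversion

Our main result is the following.

**Theorem 1.** *Let $P$ and $Q$ be regular on $U$, with $P$ identifiable and $\mathcal I_P$ nonsingular.*

*(a) Every exact converter satisfies $\mathbb E_u\tau\ge R(u)\,\nu$ at every interior $u$, and at every $u\in U$ if $d=1$.*

*(b) For each $\varepsilon>0$ there is a $\nu_0$, depending only on $P,Q,U,\varepsilon$, such that for $\nu\ge\nu_0$, Algorithm 1 is exact and*

$$\mathbb E_u\big(\tau-(R(u)+5\varepsilon)\nu\big)_+\le\exp(-\nu^{1/200})\qquad\text{for all }u\in U.$$

The proof rests on three lemmas. In the first two, $\nu$ is large and $u_0\in U$ is arbitrary. Full proofs are in the supplemental material at the end.

**Lemma 1.** *$K>0$ on $\mathcal Y_{\lambda^4}\times\mathcal Z$. For $Y\in\mathcal Y_\lambda$, the total mass of (4) lies in $[1-2\eta,1]$.*

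**Lemma 2.** *Let $M_0(z)=\nu+\sum_lH(z_l)$, where $H$ is the envelope of $Q$. For all $u\in U$, all $z$ and all multi-indices $|\gamma|\le4$,*

$$\tfrac12\eta\,q_u(z)\le r_u(z)\le q_u(z),\qquad |\partial_u^\gamma r_u(z)|\le CM_0(z)^{|\gamma|}\,r_u(z).$$

**Lemma 3.** *Let $\rho_u(z)>0$ be probability densities that are $C^4$ in $u\in U$. Suppose that a function $M(z)\ge1$ satisfies $|\partial_u^\gamma\log\rho_u(z)|\le M(z)$ for $1\le|\gamma|\le4$. Then an exact sample of $\rho_u$ can be produced from at most $C\sup_v\int M^{d+2}\rho_v$ exposures of $P_u$ on average.*

Data-dependent stopping cannot be dropped.

**Proposition 1.** *Suppose a converter with bounded $\tau$ turns $\mathrm{Poiss}(u)$ exposures into $\mathcal N(f(u),1)$ for all $u$ in a nondegenerate interval. Then $f$ is constant.*

Theorem 1 has two consequences for BCS. The first removes the nonlinearity and the signal dependence of the noise together.

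**Corollary 1.** *Let $d=1$, let $P$ be as in Theorem 1, and let $Q_u=\mathcal N(u,1)$. Suppose that every $u_{ij}=(\boldsymbol{\Phi_ix_i})_j$ lies in $U$ and can be observed repeatedly through $P$. For $\nu\ge\nu_0(P,U,\varepsilon)$, an average of at most $(R(u_{ij})+\varepsilon)\nu$ exposures of each measurement yields*

$$\boldsymbol{z_i}=\boldsymbol{\Phi_ix_i}+\boldsymbol{\xi_i},\qquad 1\le i\le T,$$

*where the $\boldsymbol{\xi_i}$ are exactly independent $\mathcal N(\mathbf 0,\nu^{-1}\mathrm{Id})$, given the signals and sensing matrices. For the Poisson model of [3], with $\{0,1\}$ masks, $\boldsymbol{x_i}\succeq\mathbf 0$ and $\|\boldsymbol{x_i}\|_1\le I$, an average of $(I+\varepsilon)\nu$ exposures suffices for $\nu\ge\nu_0(I,\varepsilon)$.*

The second exposes each mask only once, and it removes the compression as well.

**Corollary 2.** *Let $\boldsymbol x\in\mathbb R^n$ satisfy $\boldsymbol x\succeq\mathbf 0$ and $\|\boldsymbol x\|_1\le I$, with $I\ge1$ known. Suppose we observe a stream of independent Bernoulli(0.5) masks $\boldsymbol\phi$, each with one count $y\sim\mathrm{Poiss}(\boldsymbol\phi\cdot\boldsymbol x)$. If $\nu\ge\max\{C,(\log n)^{200}\}$, with $C$ an absolute constant, then at most $9\nu$ masks on average yield an exact sample of $\mathcal N(\boldsymbol x,(I^2/\nu)\,\mathrm{Id})$.*

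**Remarks about the bounds:**

1. In Corollary 1, $\nu_0$ does not depend on $m$, $T$, the signal dimension or the dictionary. Every statistical guarantee for linear Gaussian BCS holds unchanged for the converted data.
2. In particular, a held-out residual of the kind used in [3], multiplied by $\nu$, is exactly noncentral chi-squared given the masks and the reconstruction.
3. Corollary 2 turns Poisson BCS into ordinary dictionary learning under white Gaussian noise. For $I=1$ its worst-case cost is optimal up to a constant. Indeed, Theorem 1(a) applied to $\boldsymbol x=u\boldsymbol e_1$, $u\in[1/2,1]$, shows that more than $\nu$ masks are needed at $u=1$. We claim no optimality for large $I$.
4. For coins, Theorem 1 gives the optimal amortized cost of a Bernoulli factory with free auxiliary randomness, for every analytic $f:[a,b]\to(0,1)$ with $0<a<b<1$.

## III. EXAMPLES

We now evaluate (1) for the kinds of noise listed in [3]. Let $P$ be a natural exponential family with mean $u\in U=[a,b]$ and variance $V(u)$, where $U$ is interior to the range of means. Then

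$$D_P(u\|v)=\int_u^v\frac{t-u}{V(t)}\,dt .$$

Let $Q_u=\mathcal N(f(u),1)$, with $f$ analytic and nonconstant. Averaging the $\nu$ outputs gives $\mathcal N(f(u),1/\nu)$.

**The exact square-root transform:** Take $V(u)=u$ and $f(u)=2\sqrt u$. The usual approximation suggests a rate of 1. With $s=\sqrt{v/u}$, the ratio of divergences in (1) is $2(s-1)^2/(s^2-1-2\log s)$. The derivatives of its numerator and denominator have ratio $2s/(s+1)$, which increases. By the monotone form of l'Hôpital's rule, the ratio of divergences increases too. Hence $R(b)=1$, and for $u<b$,

$$R(u)=\frac{2(\sqrt b-\sqrt u)^2}{b-u-u\log(b/u)}\in(1,2).$$

| $b/u$ | 1 | 2 | 4 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $R(u)$ | 1 | 1.118 | 1.239 | 1.396 | 1.716 | $\to 2$ |

Table I. Optimal exposure factor for an exact square-root transform.

**Lossless transformations:** Call $f$ *lossless* if $R(u)=f'(u)^2V(u)$ on $U$. This says that the Fisher information consumed asymptotically equals the Fisher information delivered.

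**Corollary 3.** *A lossless $f$ must satisfy $f'\propto V^{-2/3}$. For $V(u)\propto u^p$ on $[a,b]\subset(0,\infty)$, this $f$ is lossless if and only if $0\le p\le3$.*

*Proof.* Let $f$ be lossless. If $f'(u)=0$, then $R(u)=0$ and $f$ is constant, which is excluded. At an interior $u$, the ratio of divergences with $v=u+t$ is

$$f'^2V\Big[1+\Big(\frac{f''}{f'}+\frac{2V'}{3V}\Big)t+O(t^2)\Big].$$

The linear term must vanish, which gives $f'\propto V^{-2/3}$.

For a power variance, scale so that $u=1$, $V(t)=t^p$ and $f'(t)=t^{-2p/3}$. We must compare $(f(v)-f(1))^2/2$ with $D_P(1\|v)$, both of which vanish at $v=1$. Write $v=e^{2s}$ and $\alpha=1-2p/3$. The ratio of their derivatives is $\sinh(\alpha s)/(\alpha\sinh s)$, read as a limit when $\alpha=0$. For $s\ne0$, this is at most 1 if $|\alpha|\le1$ and exceeds 1 if $|\alpha|>1$. ∎

Variance stabilization uses $f'\propto V^{-1/2}$. For exact and lossless conversion, the square root must give way to $u^{1/3}$ and the logarithm to $u^{-1/3}$. The case $p=4$, which the reciprocal stabilizes, has no lossless transformation. The parametrization $f'\propto V^{-2/3}$ is classical as the one that removes the cubic term of the log-likelihood [17], [18].

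## IV. CONCLUSION

With adaptive exposure, a regular identifiable noise model with nonsingular Fisher information can be converted exactly into any other regular model. The optimal rate is a ratio of divergences. Under this acquisition, nonlinear BCS reduces exactly to linear Gaussian BCS for any number of signals. The optimality is asymptotic in $\nu$, and we have not optimized the exponents. Practical implementations and the second-order term of the cost remain open.

## SUPPLEMENTAL MATERIAL: PROOFS

The constants $c,C>0$ depend only on $P,Q,U,\varepsilon$ and may change from line to line. We take $\nu$ large. All $o(1)$ terms are uniform, in particular in $u_0$.

### A. Preliminaries

Shrink $\Omega$ so that it is bounded and convex. By Cauchy's estimates, we may also assume that derivatives of $\ell_w$ of any fixed order are at most $CH$ on $\Omega$. Then $|p_w|\le p_ue^{C|w-u|H}$. Near $U$, this justifies differentiation under the integral sign and gives $\int p_w=1$. The same holds for $Q$.

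The function $D_P(u\|u+te)/t^2$ extends continuously to $t=0$, with value $e^T\mathcal I_P(u)e/2$. It is positive on the compact set where $|e|=1$, $t\ge0$ and $u,u+te\in U$. Therefore

$$D_P(u\|v)\ge c|u-v|^2.\tag{6}$$

The ratio $D_Q/D_P$ is continuous on the same compact set, and $R(u)$ is its maximum over $(e,t)$. So $R$ is bounded and upper semicontinuous. By (1) it is also lower semicontinuous. Thus $R$ is continuous, and $c\nu\le\bar N\le C\nu$.

Let $\Delta$ be a log-likelihood centred at $u_0$, with a fixed or Poisson number of terms of mean at most $C\nu$. We claim that

$$\mathbb P_u(\|\Delta\|>t\sqrt\nu)\le Ce^{-ct^2}\qquad\text{if } C\sqrt\nu\,|u-u_0|\le t\le\sqrt\nu.\tag{7}$$

Each summand is at most $2H$ in modulus. Bernstein's bound gives $\mathbb E_ue^{s|\Delta(w)-\mathbb E_u\Delta(w)|}\le4e^{C\nu s^2}$ for $0\le s\le c$ and $w\in\Omega$. By the mean value property, $\|\Delta-\mathbb E_u\Delta\|$ is at most $C$ times the average of $|\Delta-\mathbb E_u\Delta|$ over $\Omega$. By Jensen's inequality, this norm obeys the same exponential moment bound with other constants. Since $\|\mathbb E_u\Delta\|\le C\nu|u-u_0|$, (7) follows.

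Call $u$ *near* if $\sqrt\nu|u-u_0|\le\lambda^3$. For near $u$,

$$\mathbb E_uXX^T=\mathrm{Id}+O(\lambda^3\nu^{-1/2}),\qquad |h(u)|\le C\lambda^3 .$$

The second condition in (3) fails with probability at most $C\nu e^{-c\lambda^8}$. For the third, apply Bernstein's inequality to the terms with $|X_i|\le\lambda^8$. This adds a failure probability of at most $Ce^{-c\sqrt\nu}$. Together with (7), we get

$$\mathbb P_u(\mathcal Y_{\lambda^4}^c)\le e^{-c\lambda^8}\ \text{ for near }u,\qquad \mathbb P_u(\mathcal Y_\lambda^c)\le e^{-c\lambda^2}\ \text{ if }\sqrt\nu|u-u_0|\le c\lambda.\tag{8}$$

Finally, we need a translated form of Bargmann's integral formula [19]. For polynomials $f,g$ and any $h_*,\zeta_*\in\mathbb R^d$,

$$\langle f,g\rangle=\pi^{-d}\int_{\mathbb C^d}f(h_*+\omega)\,g(\zeta_*+\bar\omega)\,e^{-(h_*+\omega)\cdot(\zeta_*+\bar\omega)}\,d\omega.\tag{9}$$

To check it, insert $f(h)=e^{\alpha\cdot h}$ and $g(\zeta)=e^{\beta\cdot\zeta}$. The Gaussian integral equals $e^{\alpha\cdot\beta}$. Differentiating in $\alpha$ and $\beta$ at zero gives (9) for monomials.

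### B. Proof of Lemma 1

Let

$$B=(\nu/\bar N)\,\mathcal I_P(u_0)^{-1/2}\,\mathcal I_Q(u_0)\,\mathcal I_P(u_0)^{-1/2}.$$

By (1) and the choice of $\bar N$, there is a constant $\kappa\in[1/2,1)$ such that the eigenvalues of $B$ lie in $[0,\kappa]$.

*Step 1: estimates for $\tilde F_z$.* The derivative of $\int Xp_w$ at $u_0$ is $\mathcal I_P(u_0)^{1/2}$. By the inverse function theorem, $w(h)$ is defined for $|h|\le c\sqrt\nu$, and

$$w(h)=u_0+\mathcal I_P(u_0)^{-1/2}h/\sqrt{\bar N}+O(|h|^2/\nu).$$

Let $z\in\mathcal Z$. We expand $\log F_z(h)=\Delta_z(w(h))-\nu D_Q(u_0\|w(h))$ using Cauchy's estimates. This gives a real vector $\sigma_z$ with $|\sigma_z|\le C\lambda^2$ such that

$$\log F_z(h)=\sigma_z\cdot h-\tfrac12h\cdot Bh+O\big((\lambda^2|h|^2+|h|^3)\nu^{-1/2}\big).\tag{10}$$

The error is $o(1)$ for $|h|\le\lambda^7$.

The homogeneous part of $F_z$ of degree $j$ is $(2\pi)^{-1}\int_0^{2\pi}F_z(e^{it}h)e^{-ijt}dt$. For $|h|\le2\lambda^5$, evaluating it at $2h$ shows that its value at $h$ has modulus at most $2^{-j}e^{C\lambda^{10}}$. Summing over $j>J$ gives

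$$|\tilde F_z(h)-F_z(h)|\le e^{-c\lambda^{11}}\qquad(|h|\le2\lambda^5).\tag{11}$$

On this ball $|F_z|\ge e^{-C\lambda^{10}}$, so $\tilde F_z=(1+o(1))F_z$ there.

We also have the global bound

$$|\tilde F_z(h)|\le2(J+1)\exp\big(C\lambda^2|h|+\kappa|h|^2/2\big)\qquad(h\in\mathbb C^d).\tag{12}$$

For $|h|\le\lambda^7$, it follows by bounding each homogeneous part with (10). Beyond that radius, each part grows by a factor of at most

$$(|h|/\lambda^7)^J\le\exp\big(J\lambda^{-14}(|h|^2-\lambda^{14})/2\big),$$

and $J\lambda^{-14}\le\kappa$. This proves (12).

Next we bound $\tilde F_z$ in mean square over all $z$. For a single target sample, the integral $\int (dQ_w/dQ_{u_0})(dQ_{w'}/dQ_{u_0})\,dQ_{u_0}$ is holomorphic near $(u_0,u_0)$. Up to third-order terms, it equals $1+(w-u_0)\cdot\mathcal I_Q(u_0)(w'-u_0)$. Take $w'=\bar w$ and raise to the power $\nu$. This gives $\int|F_z(h)|^2q_{u_0}(z)\,dz\le e^{\kappa|h|^2+o(1)}$ for $|h|\le\lambda^7$. The argument for (12), carried out in $L^2$, now yields

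$$\Big(\int|\tilde F_z(h)|^2q_{u_0}(z)\,dz\Big)^{1/2}\le2(J+1)e^{\kappa|h|^2/2}\qquad(h\in\mathbb C^d).\tag{13}$$

*Step 2: estimates for $G_Y$.* Let $Y\in\mathcal Y_t$ and $\sigma_Y=\sum_iX_i/\sqrt{\bar N}$. Since $\nabla\Delta_Y(u_0)=\sum_i\nabla\ell_{u_0}(Y_i)$, we have $|\sigma_Y|\le Ct$. The inequality $|1+s|^2\le\exp(2\,\mathrm{Re}\,s+|s|^2)$ and (3) give

$$|G_Y(\zeta)|\le\exp\big(Ct|\zeta|+(1+\nu^{-1/4})|\zeta|^2/2\big)\qquad(\zeta\in\mathbb C^d).\tag{14}$$

For $|\zeta|\le2\lambda^5$, expanding each logarithm and using (3) gives

$$\log G_Y(\zeta)=\sigma_Y\cdot\zeta-\tfrac12\zeta\cdot\zeta+O(\lambda^{10}\nu^{-1/4}+\lambda^{23}\nu^{-1/2}).\tag{15}$$

This error is also $o(1)$.

*Step 3: positivity.* Let $Y\in\mathcal Y_{\lambda^4}$ and $z\in\mathcal Z$. The quadratic

$$E(h,\zeta)=\sigma_z\cdot h-\tfrac12h\cdot Bh+\sigma_Y\cdot\zeta-\tfrac12\zeta\cdot\zeta-h\cdot\zeta$$

has the real critical point

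$$h_*=(\mathrm{Id}-B)^{-1}(\sigma_Y-\sigma_z),\qquad\zeta_*=\sigma_Y-h_*.$$

Both vectors have norm at most $C\lambda^4$. The critical value $E_*$ is real, with $|E_*|\le C\lambda^8$. Moreover,

$$E(h_*+\omega,\zeta_*+\bar\omega)-E_*=-\tfrac12\omega\cdot B\omega-\tfrac12\bar\omega\cdot\bar\omega-|\omega|^2 .$$

The real part of the right side is at most $-(1-\kappa)|\omega|^2/2$. Diagonalizing $B$ by a real rotation shows that its exponential has integral $\pi^d\det(\mathrm{Id}-B)^{-1/2}$.

Apply (9) at this critical point. On $|\omega|\le\lambda^5$, the integrand is $(1+o(1))e^{E}$, by (10), (11) and (15). On $|\omega|>\lambda^5$, (12) and (14) bound its modulus by

$$CJ\exp\big(C\lambda^8+C\lambda^4|\omega|-(1-\kappa)|\omega|^2/4\big).$$

This outer region contributes at most $e^{-c\lambda^{10}}=o(e^{E_*})$. The number $K$ is real, because both polynomials have real coefficients. Hence

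$$K(Y,z)=e^{E_*}\big(\det(\mathrm{Id}-B)^{-1/2}+o(1)\big)>0 .$$

*Step 4: total mass.* Let $Y\in\mathcal Y_\lambda$. Use (9) with $h_*=\zeta_*=0$, together with Minkowski's inequality, (13) and (14). This gives $\|K(Y,\cdot)\|_{L^2(q_{u_0})}\le e^{C\lambda^2}$. By (7), the set $\mathcal Z^c$ has $q_{u_0}$-measure at most $Ce^{-c\lambda^4}$. The Cauchy–Schwarz inequality and (2) then give

$$\int_{\mathcal Z}Kq_{u_0}=1+O(e^{-c\lambda^4})=1+o(\eta).$$

Multiplying by $1-\eta$ completes the proof. ∎

### C. Proof of Lemma 2

By Lemma 1, $\mu_u\ge0$, so $r_u\le q_u$. Regularity gives $|\partial^\gamma q_u|\le CM_0^{|\gamma|}q_u$. This settles the case $z\notin\mathcal Z$, where $r_u=q_u$. Fix $z\in\mathcal Z$.

The likelihood ratio of the data with respect to $u_0$ is

$$\Lambda_u(Y)=\exp\big(\Delta_Y(u)-\bar ND_P(u_0\|u)\big).$$

On $\mathcal Y_{\lambda^4}$ it satisfies $|\partial^\gamma\Lambda_u|\le C\nu^{|\gamma|}\Lambda_u$. Since $K>0$ there, every event $\mathcal A\subset\mathcal Y_{\lambda^4}$ satisfies

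$$\big|\partial^\gamma\,\mathbb E_u[K\mathbb 1_{\mathcal A}]\big|\le C\nu^{|\gamma|}\,\mathbb E_u[K\mathbb 1_{\mathcal A}].\tag{16}$$

*Near $u$.* By (2) and (5),

$$r_u=\eta q_u+(1-\eta)q_{u_0}\,\mathbb E_u[K\mathbb 1_{\mathcal Y_{\lambda^4}\setminus\mathcal Y_\lambda}]+(1-\eta)q_{u_0}\,\delta(u),\tag{17}$$

where

$$\delta(u)=(F_z-\tilde F_z)(h(u))+\mathbb E_u[K\mathbb 1_{\mathcal Y_{\lambda^4}^c}].$$

We show that $\delta$ and its derivatives are negligible. Because $N$ is Poisson,

$$\mathbb E_u|G_Y(\zeta)|^2=\exp\big(2\,\mathrm{Re}\,\zeta\cdot h(u)+\mathbb E_u|\zeta\cdot X|^2\big)\le\exp\big(C\lambda^3|\zeta|+(1+o(1))|\zeta|^2\big).$$

Combined with (9) and (12), this gives $(\mathbb E_uK^2)^{1/2}\le e^{C\lambda^6}$.

For complex $w$ with $|w-u|\le1/\nu$, the expectation in $\delta$ extends holomorphically as $\mathbb E_u[K\mathbb 1_{\mathcal Y_{\lambda^4}^c}\Lambda_w/\Lambda_u]$. Here $|\Lambda_w/\Lambda_u|\le\prod_ie^{CH(Y_i)/\nu}$, and this product has fourth moment at most $C$. Hölder's inequality with exponents $2,4,4$, together with (8) and (11), gives $|\delta(w)|\le e^{-c\lambda^8}$. By Cauchy's estimates,

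$$|\partial^\gamma\delta(u)|\le C\nu^{|\gamma|}e^{-c\lambda^8}.$$

On the other hand, (10) gives $\eta q_u/q_{u_0}\ge e^{-C\lambda^6}$. So the last term of (17), and each of its derivatives up to order four, has modulus at most $\eta q_u/2$. The first two terms of (17) are nonnegative. Each satisfies the required relative bound on derivatives, the second by (16). This proves the lemma for near $u$. In particular, $\mu_{u_0}\le q_{u_0}$.

*All other $u$.* Now $\sqrt\nu|u-u_0|>\lambda^3$. Positivity of $K$ gives

$$\mu_u(z)\le\mu_{u_0}(z)\sup_{\mathcal Y_\lambda}\Lambda_u\le q_{u_0}(z)\sup_{\mathcal Y_\lambda}\Lambda_u .$$

Both $\Delta_Y$ and $\Delta_z$ vanish at $u_0$, and both have gradient at most $C\lambda^2\sqrt\nu$ on $U$. The definition of $R$ and (6) give

$$\bar ND_P(u_0\|u)-\nu D_Q(u_0\|u)\ge\varepsilon\nu D_P(u_0\|u)\ge c\nu|u-u_0|^2 .$$

Therefore

$$\frac{\mu_u(z)}{q_u(z)}\le\exp\big(-c\nu|u-u_0|^2+C\lambda^2\sqrt\nu\,|u-u_0|\big)\le\frac12 .$$

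Thus $r_u\ge q_u/2\ge\mu_u$. The derivative bound follows from the bound for $q_u$ and from (16). ∎

### D. Proof of Lemma 3

Every call to a subroutine below uses fresh exposures. Expected costs therefore multiply, by Wald's identity.

*Step 1: a bounded unbiased estimator.* Let $L:U\to\mathbb R$ have $C^4$ norm at most $M$. We construct an unbiased estimator $W$ of $L(u)$ with $|W|\le CM$, using three exposures on average. The construction combines ideas from [10] and [11] with the randomized telescoping of [20].

First, there is a finite partition of the sample space whose vector of cell probabilities $\chi(u)$ is an injective immersion of $U$. For each $u$ and unit vector $e$, nonsingularity of $\mathcal I_P$ gives a set whose probability has nonzero derivative along $e$. By compactness, finitely many such sets give an immersion. This immersion separates all sufficiently close pairs of parameters. The remaining pairs form a compact set, so by identifiability finitely many further sets separate them. Take the partition generated by all these sets.

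Extend $L$ from the box and compose it with a smooth left inverse of $\chi$. This gives $L=\tilde L\circ\chi$ with $\|\tilde L\|_{C^4}\le CM$.

Let $\hat\chi_j$ be the empirical cell frequencies of the first $j$ exposures. Put

$$\Sigma(x)=\mathrm{diag}(x)-xx^T,\qquad S=\mathrm{tr}(\Sigma\nabla^2\tilde L),\qquad L_j=\tilde L-\frac S{2j}.$$

Given $\hat\chi_{2j}=x$, the vector $\hat\chi_j-x$ arises from sampling half of a population without replacement. Its law is symmetric and does not depend on $u$. Its covariance is $\Sigma(x)/(2j-1)$, and its fourth moment is $O(j^{-2})$. Taylor's formula gives

$$\mathbb E[L_j(\hat\chi_j)\mid\hat\chi_{2j}=x]=\tilde L(x)+\frac{S(x)}{2(2j-1)}-\frac{S(x)}{2j}+O(Mj^{-2})=L_{2j}(x)+O(Mj^{-2}).$$

So the statistic $\Gamma_j=L_{2j}(\hat\chi_{2j})-\mathbb E[L_j(\hat\chi_j)\mid\hat\chi_{2j}]$ satisfies $|\Gamma_j|\le CMj^{-2}$.

Draw an integer $l\ge0$ with probability $3\cdot4^{-l-1}$, read $2^{l+1}$ exposures, and return

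$$W=L_1(\hat\chi_1)+\tfrac13\,4^{l+1}\,\Gamma_{2^l}.$$

Then $|W|\le CM$ and the mean number of exposures is 3. The expectation telescopes to $\lim_j\mathbb E_uL_j(\hat\chi_j)=L(u)$.

*Step 2: a coin with probability $e^{-L(u)}$.* Suppose in addition that $L\ge1$. Let $M'=CM\ge2$ be a bound on $|W|$. Declaring heads with probability $(1-W/M')/2$ gives a coin with heads probability $p=(1-L(u)/M')/2$. Note that $2p\le1-1/M'$.

We use the following case of Huber's theorem [12]: if $2p\le1-\delta$ for a known $\delta\in(0,1)$, then a $2p$-coin can be simulated exactly from at most $19/\delta$ tosses of a $p$-coin on average.

This yields a coin with heads probability $1-L(u)/M'$ at mean cost $CM$. Toss it $\text{Poiss}(M')$ times, and declare success if all tosses are heads. The success probability is exactly $e^{-L(u)}$, and the mean cost is at most $CM^2$.

*Step 3: rejection sampling.* The gradient bound shows that $\rho_v(z)\ge\rho_u(z)/2$ for all $v$ in a subset of $U$ of volume at least $cM(z)^{-d}$. So, for a suitable constant $C_1$, the known function

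$$g(z)=C_1M(z)^d\int_U\rho_v(z)\,dv$$

satisfies $g\ge e\,\rho_u$ for every $u$. The function $L_z(u)=\log(g(z)/\rho_u(z))$ is at least 1. By the derivative bounds, its $C^4$ norm is at most $CM(z)$.

Draw $z$ with density $g/\int g$, and accept it with probability $e^{-L_z(u)}$ using Step 2. Repeat until acceptance. The accepted point has density $\rho_u$, and each trial succeeds with probability $1/\int g$. The mean total cost is at most

$$C\int gM^2\le C\sup_v\int M^{d+2}\rho_v.\qquad∎$$

### E. Proof of Theorem 1

*(a)* We may assume $\mathbb E_u\tau<\infty$. Fix $v\ne u$ and let $\Lambda=\prod_{i\le\tau}p_v(Y_i)/p_u(Y_i)$. A change of measure and exactness at $v$ give

$$\mathbb E_u\Big[\Lambda\,\frac{q_u(Z)}{q_v(Z)}\Big]=\mathbb E_v\frac{q_u(Z)}{q_v(Z)}=1 .$$

By Jensen's inequality and exactness at $u$, we have $\mathbb E_u\log\Lambda+\nu D_Q(u\|v)\le0$. Wald's identity gives $\mathbb E_u\log\Lambda=-D_P(u\|v)\,\mathbb E_u\tau$. Taking the supremum over $v$ proves (a).

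*(b)* Condition on $u_0$. The probability of reaching step 4 is $\beta(u)=\int r_u$, and Lemma 2 gives $\beta(u)\ge\eta/2$.

The exponential moment of $H$ gives $\int_{\{M_0>C\nu\}}M_0^j\,q_u\le e^{-c\nu}$ for each fixed $j$. Since $r_u\le q_u$ and $e^{-c\nu}\le\eta$, it follows that

$$\int M_0^j\,r_u\le C\nu^j\beta(u)\qquad(j\le4d+8).$$

By Lemma 2, we then have $|\partial^\gamma\beta|\le C\nu^{|\gamma|}\beta$ for $|\gamma|\le4$. So $\rho_u=r_u/\beta(u)$ satisfies the hypotheses of Lemma 3 with $M=CM_0^4$. Step 4 therefore costs at most $C\nu^{4d+8}$ exposures on average, for all $u$ and $u_0$.

The output density is $\mu_u+\beta(u)\rho_u=q_u$. This holds for every value of $u_0$, however inaccurate, so the algorithm is exact.

It remains to bound the cost. Let $\Delta$ be the pilot log-likelihood centred at the true $u$, and let $\hat u$ be the maximum likelihood estimate. By (6),

$$c\nu|\hat u-u|^2\le\lceil\varepsilon\nu\rceil D_P(u\|\hat u)\le\Delta(\hat u)\le C\|\Delta\|\,|\hat u-u| .$$

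Apply (7) with $t=\lambda^{2/3}$. Outside an event of probability at most $\eta$, we get $\sqrt\nu|u_0-u|\le C\lambda^{2/3}$. For such a pilot, uniform continuity gives $R(u_0)\le R(u)+\varepsilon$, while Lemma 1 and (8) give $\beta(u)\le3\eta$. Also $\mathbb E(N-\bar N-\varepsilon\nu)_+\le e^{-c\nu}$ and $\lceil\varepsilon\nu\rceil\le2\varepsilon\nu$. Adding the costs of the three stages,

$$\mathbb E_u\big(\tau-(R(u)+5\varepsilon)\nu\big)_+\le C\nu^{4d+8}\eta\le\exp(-\nu^{1/200}).\qquad∎$$

### F. Proofs of Proposition 1 and Corollaries 1 and 2

*Proposition 1.* Suppose $\tau\le t$. By sufficiency, the output $Z$ is a randomized function of a single $\text{Poiss}(tu)$ count. For real $s$, the function $\Psi_s(u)=\mathbb E_ue^{isZ}$ therefore extends to an entire function with

$$|\Psi_s(w)|\le e^{t(|w|-\mathrm{Re}\,w)}.$$

The identity $\Psi_s\Psi_{-s}=e^{-s^2}$ holds on the interval, and hence everywhere. So $\Psi_s$ has no zeros, and by Hadamard's theorem it is the exponential of an affine function.

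Its modulus on the interval is $e^{-s^2/2}$. Thus $|\Psi_s(w)|=e^{-s^2/2-\alpha\,\mathrm{Im}\,w}$ for some real $\alpha$. Letting $\mathrm{Re}\,w\to+\infty$ with $\mathrm{Im}\,w$ fixed shows that this quantity is at most 1 for every $\mathrm{Im}\,w$. Hence $\alpha=0$ and $\Psi_s$ is constant. This holds for all $s$, so the law of $Z$ does not depend on $u$. ∎

*Corollary 1.* Run Algorithm 1 independently on each measurement, with $\varepsilon/6$ in place of $\varepsilon$, and average its $\nu$ outputs.

In the Poisson case, all $u_{ij}$ lie in $[0,I]$. Add an independent artificial $\text{Poiss}(\varepsilon/2)$ count to each exposure. The resulting model is regular on $[0,I]$ and satisfies $D_P(u\|v)\ge(u-v)^2/(2I+\varepsilon)$. Hence $R\le I+\varepsilon/2$. Now apply the first part with $\varepsilon/2$. ∎

*Corollary 2.* Keep each mask with probability $(1-1/I)^y$, where $0^0=1$. Given $\boldsymbol\phi$, the mask is kept with probability

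$$e^{-\boldsymbol\phi\cdot\boldsymbol x/I}=\prod_je^{-\phi_ju_j},\qquad u_j=x_j/I\in[0,1].$$

By Jensen's inequality, the overall probability of keeping a mask is at least $e^{-1/2}$. Because the expression above is a product, the kept masks have *independent entries*, with $\mathbb P(\phi_j=1)=1/(1+e^{u_j})$.

Run Algorithm 1 separately on each of these $n$ independent streams of coins, with target $\mathcal N(u_j,1)$. Average the outputs of each run and multiply by $I$. The resulting vector has exactly the stated law.

Each coin has $u_j$ as its natural parameter up to sign, and has variance at least $1/(4\cosh^2(1/2))$. Hence $R\le4\cosh^2(1/2)<5.1$. With $\varepsilon=0.02$, Theorem 1(b) bounds the mean number of kept masks needed by

$$\mathbb E\max_j\tau_j\le5.2\,\nu+n\exp(-\nu^{1/200})\le5.2\,\nu+1 .$$

The mean number of masks read is therefore at most $e^{1/2}(5.2\,\nu+1)\le9\nu$. ∎
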